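# Polynomial Acceleration of Relaxed CQ Algorithms under Every Equivalent Norm Characterizes Superreflexive Spaces

Claude

*Autonomous unpublished manuscript*

Relaxed CQ algorithms for the split feasibility problem see the output constraint only through subgradients, and their standard error bound after $n$ steps has order $n^{-1/2}$. We ask in which geometries this exponent can be improved without smoothness. Let $A$ map a Hilbert space into a Banach space $Y$. We propose a relaxed CQ algorithm that linearizes at dyadic averages of its iterates, stores $O(\log n)$ half-spaces, and needs no information about $\|A\|$ or the geometry of $Y$. If $Y$ is superreflexive, it solves every consistent equation $Ax=b$ with residual $O(n^{-1/2-a})$ in any equivalent norm, smooth or not. Here $a>0$ depends on the norm but not on $A$. It also solves strictly feasible problems with a known slack, a Lipschitz level function and a bounded output set in a number of steps subquadratic in $\|A\|$. If $Y$ is not superreflexive, we construct an equivalent norm for which every deterministic method with the same information has worst-case residual at least $n^{-1/2-o(1)}$.

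## 1. Introduction

Censor and Elfving [1] introduced the split feasibility problem (SFP) as a model for constrained inverse problems. Given closed convex sets $C$ and $Q$ and a bounded linear operator $A$, it asks for a point of

$$S=\{x\in C: Ax\in Q\}.\tag{1}$$

In Hilbert spaces, Byrne's CQ algorithm [2] is

$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big).\tag{2}$$

For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [3] replaced $C$ and $Q$ by half-spaces built from subgradients. López et al. [4] removed $\|A\|$ from the step size, and Dang et al. [5] added an inertial term. When $c$ and $q$ are strongly convex, the half-spaces can be shrunk to balls [6]. Li, Wu, and Wang [7] combined these devices in the iteration

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{C_n}\big(w_n-\tau_nA^*(I-P_{Q_n})Aw_n\big),\tag{3}$$

where $\zeta_n\in\partial q(Aw_n)$,

$$Q_n=\Big\{y: q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle+\tfrac\beta2\|y-Aw_n\|^2\le0\Big\},\tag{4}$$

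and $C_n$ is defined similarly. They prove weak convergence of a subsequence and observe numerically that inertia helps. No rate is given. Behind this line of work lies a basic question: can past iterates and convexity properties of the constraint provably accelerate a relaxed method?

For half-spaces and balls alike, $(I-P_{Q_n})Aw_n$ is a multiple of $\zeta_n$. Hence (3) is a subgradient method for $q\circ A$. For general Lipschitz convex functions, Polyak's rate $n^{-1/2}$ [8] is optimal [9], and matching bounds are also known under error bounds [10]. Faster rates have been obtained from Hölder continuity of the gradient [11, 12], from access to the composite structure beyond subgradients [13, 14], and from a domain that is small in a geometry known to the method [15].

We use none of these. The resource is instead the geometry of the output space, which we allow to be a Banach space $Y$, as in [16]. The strong convexity assumed in [7] suggests the right condition. A Banach space carries a uniformly convex function that is bounded on bounded sets exactly when it is superreflexive [17]. Our main result (Theorem 4) is the following.

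> A Banach space $Y$ is superreflexive if and only if, for every equivalent norm on $Y$, some deterministic subgradient method solves consistent equations $Ax=b$ with worst-case residual $O(n^{-1/2-a})$ for some $a>0$.

The worst case is over operators $A:\ell_2\to Y$ and solutions of norm at most one. A subgradient method may apply $A^*$ only to subgradients at points $Ax$, as (3) does. A single algorithm works for all superreflexive spaces and all their norms, and it also handles more general problems (1). We do not claim that its exponent $a$ is optimal.

Several ideas come from earlier work. Projecting onto cuts taken at averaged points is the mechanism of accelerated level methods [12, 18], whose speed-up comes from smoothness. Our dyadic estimate adapts the proof of the Gurarii–James theorem on basic sequences [19, 20]. The lower bound uses the resisting oracle of [9] and the sequences of Brunel and Sucheston [21], which were applied to embedding problems in [22]. A link between Banach space geometry and online regret was established in [23]. The dyadic algorithm, the multiscale construction of Section 4 and the characterization are, to our knowledge, new.

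Section 2 collects the tools. Section 3 presents and analyzes the algorithm, and Section 4 proves the converse. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $Y$ is a real Banach space, and $A:H\to Y$ is bounded and linear, with adjoint $A^*:Y^*\to H$.

**Definition 1.** A space $F$ is *finitely representable* in $Y$ if every finite-dimensional subspace of $F$ embeds in $Y$ with distortion arbitrarily close to 1. The space $Y$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

**Definition 2.** A norm $|\cdot|$ is *uniformly convex* if, for all $\varepsilon\in(0,2]$,

$$\delta(\varepsilon)=\inf\{1-|u+v|/2:\ |u|,|v|\le1,\ |u-v|\ge\varepsilon\}>0 .$$

**Lemma 1** (see [24]). *A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm.*

In particular, superreflexivity is preserved by isomorphisms and finite direct sums. Thus a closed finite-codimensional subspace of a nonsuperreflexive space is not superreflexive.

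**Lemma 2** (see [21] and [22, Section 2]). *If $Y$ is not superreflexive, there is a norm $\|\cdot\|_F$ on the space $F$ of finitely supported real sequences such that:*

1. *$F$ is finitely representable in $Y$;*
2. *inserting or deleting zero entries does not change the norm;*
3. *replacing consecutive entries by their sum does not increase the norm.*

**Lemma 3** (Dvoretzky; Mazur; see [25]). *Let $U$ be an infinite-dimensional normed space.*

1. *For every $\Gamma\in\mathbb N$ there are $\phi_1,\dots,\phi_\Gamma\in U$ with $\frac12\|\alpha\|_2\le\|\sum_s\alpha_s\phi_s\|\le\|\alpha\|_2$ for all $\alpha\in\mathbb R^\Gamma$.*
2. *For every finite-dimensional subspace $G\subset U$ and $\varepsilon>0$, there is a closed finite-codimensional subspace $U_0$ with $\|g\|\le(1+\varepsilon)\|g+u\|$ for all $g\in G$, $u\in U_0$.*

**Lemma 4** (see [26]). *Let $D\subset H$ be nonempty, closed and convex.*

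1. *For $x\in H$ and $z\in D$, $\|P_Dx-z\|^2\le\|x-z\|^2-\|P_Dx-x\|^2$.*
2. *If $\|x_n-z\|$ is nonincreasing for every $z\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

**Lemma 5.** *Let $|\cdot|$ be uniformly convex, $0<\eta\le1$, and $\delta=\delta(\eta/2)$. If $|u-v|\ge\eta|u|$, then*

$$|u+v|^2\le\frac{2}{1+\delta^2}\big(|u|^2+|v|^2\big).\tag{5}$$

*Proof.* Let $s$ and $t$ be the larger and the smaller of $|u|,|v|$, and let $e=|u+v|$. We may assume $e>0$. Considering the cases $|u|\ge s/2$ and $|u|<s/2$ shows that $|u-v|\ge\eta s/2$. Hence $e\le2(1-\delta)s$, and so $2s\ge(1+\delta)e$.

Write $s+t=(1+\tau)e$ with $\tau\ge0$. We must show that $(s+t)^2+(s-t)^2\ge(1+\delta^2)e^2$. This is clear if $\tau\ge\delta$. Otherwise $s-t\ge(\delta-\tau)e$, and

$$(1+\tau)^2+(\delta-\tau)^2=1+\delta^2+2\tau(1-\delta)+2\tau^2\ge1+\delta^2 .\qquad\blacksquare$$

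## 3. Convergence Analysis

Let $C\subset H$ be closed and convex, and let $Q=\{q\le0\}$ with $q:Y\to\mathbb R$ convex and continuous. We assume that a number $\sigma\ge0$ is known for which

$$q(Az)\le-\sigma\quad\text{for some }z\in C.\tag{6}$$

For $\sigma=0$ this says that the SFP is consistent. The set $C$ is treated in one of two ways.

**(I)** $C_n=C$ for all $n$, and $x_0\in C$.

**(II)** $C=\{c\le0\}$, where $c:H\to\mathbb R$ is continuous and $\alpha$-strongly convex with $\alpha\ge0$, and $\partial c$ is bounded on bounded sets. With $\xi_n\in\partial c(x_n)$,

$$C_n=\Big\{x: c(x_n)+\langle\xi_n,x-x_n\rangle+\tfrac\alpha2\|x-x_n\|^2\le0\Big\}.$$

In both cases $C\subset C_n$.

A *dyadic interval* is a set $I=\{k2^j,\dots,(k+1)2^j-1\}$ with $j,k\ge0$. It is a *left* interval if $k$ is even, and then its *sibling* is $I'=I+2^j$. Let $I_n$ be the longest dyadic interval whose last element is $n$. The intervals $I_n$ are exactly the left intervals. We write $\bar x_I$ for the mean of the $x_i$ with $i\in I$.

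**Algorithm 1.** Choose $x_0$. For $n\ge0$, put $w_n=\bar x_{I_n}$, take $\zeta_n\in\partial q(Aw_n)$, and set

$$K_n=\{x\in H:\ q(Aw_n)+\langle A^*\zeta_n,x-w_n\rangle\le-\sigma\},\tag{7}$$

$$D_n=C_n\cap\bigcap_{i:\ i\le n<i+|I_i|}K_i,\qquad x_{n+1}=P_{D_n}x_n .\tag{8}$$

The first linearization points are $x_0$, $(x_0+x_1)/2$, $x_2$ and $(x_0+x_1+x_2+x_3)/4$. A cut made at an average of $2^j$ iterates is kept for the next $2^j$ steps.

At most one cut of each length is present, so (8) involves at most $1+\log_2(n+1)$ half-spaces. Each step uses one subgradient of $q$ and one product with each of $A$ and $A^*$. The norm of $Y$ is never used.

Every $z$ as in (6) lies in every $D_n$, so the algorithm is well defined. With $R=\|x_0-z\|$, Lemma 4 gives

$$\|x_{n+1}-z\|\le\|x_n-z\|,\qquad\sum_{n\ge0}\|x_{n+1}-x_n\|^2\le R^2 .\tag{9}$$

For $\gamma\in(0,1]$, call the cut $K_n$ *$\gamma$-deep* if

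$$\|A(w_n-x)\|\ge\gamma\|A(w_n-z)\|\quad\text{for all }x\in K_n .\tag{10}$$

Suppose now that $Y$ is superreflexive. Fix a uniformly convex norm $|\cdot|$ with $\|y\|\le|y|\le\Delta\|y\|$, let $\delta(\cdot)$ be its modulus, and put

$$a=\tfrac12\log_2\Big(1+\delta\big(\tfrac{\gamma}{2\Delta}\big)^2\Big)\in\big(0,\tfrac12\big],\qquad M=\frac{3\Delta}{\gamma}.\tag{11}$$

These constants depend only on $Y$ and $\gamma$.

**Lemma 6.** *Let $N\ge2$ be a power of two. If $K_0,\dots,K_{N-2}$ are $\gamma$-deep, then*

$$\|A(w_{N-1}-z)\|\le M\|A\|R\,N^{-1/2-a}.\tag{12}$$

*Proof.* Put $v_I=A(\bar x_I-z)$. Let $I=I_n$ be a left interval with $I\cup I'\subset\{0,\dots,N-1\}$. Then $n\le N-2$. By (8), $x_i\in K_n$ for all $i\in I'$, and hence $\bar x_{I'}\in K_n$. By (10),

$$\|v_I-v_{I'}\|\ge\gamma\|v_I\|.\tag{13}$$

It follows that $|v_I-v_{I'}|\ge(\gamma/\Delta)|v_I|$. Since $v_{I\cup I'}=(v_I+v_{I'})/2$, Lemma 5 yields

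$$|v_{I\cup I'}|^2\le2^{-1-2a}\big(|v_I|^2+|v_{I'}|^2\big).\tag{14}$$

Let $E_j$ be the sum of $|v_I|^2$ over the dyadic intervals of length $2^j$ in $\{0,\dots,N-1\}$. By (14), $E_{j+1}\le2^{-1-2a}E_j$ whenever $2^{j+1}\le N$.

For even $n<N$, apply (13) with $I=\{n\}$ to get

$$\|v_{\{n,n+1\}}\|\le\|v_{\{n\}}\|+\tfrac12\|A(x_{n+1}-x_n)\|\le\frac{3}{2\gamma}\|A\|\,\|x_{n+1}-x_n\|.$$

By (9), $E_1\le(M\|A\|R/2)^2$. Since $I_{N-1}=\{0,\dots,N-1\}$, we conclude that

$$|A(w_{N-1}-z)|^2\le(N/2)^{-1-2a}E_1 .$$

This gives (12), because $2^{1/2+a}\le2$. ∎

We first consider $Q=\{b\}$. The function $q$ below may be any equivalent norm of $y-b$, after scaling, but it need not be symmetric or homogeneous.

**Theorem 1.** *Let $Y$ be superreflexive and $S\ne\emptyset$, and suppose that*

$$\gamma\|y-b\|\le q(y)\le\|y-b\|\qquad(y\in Y).\tag{15}$$

*Run Algorithm 1 with $\sigma=0$, and let $R=\operatorname{dist}(x_0,S)$. Then, for $N=2,4,8,\dots$,*

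$$q(Aw_{N-1})\le M\|A\|R\,N^{-1/2-a}.\tag{16}$$

*In case (I), $w_{N-1}\in C$. In case (II), $c(w_{N-1})\le G_cRN^{-1/2}$, where $G_c$ bounds $\partial c$ on the closed ball of radius $R$ about $P_Sx_0$. In both cases, $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Take $z=P_Sx_0$, so that $Az=b$. The upper bound in (15) forces $\|\zeta_n\|\le1$. For $x\in K_n$ we therefore have

$$\|A(w_n-x)\|\ge\langle\zeta_n,A(w_n-x)\rangle\ge q(Aw_n)\ge\gamma\|A(w_n-z)\| .$$

All cuts are thus $\gamma$-deep, and Lemma 6 gives (16).

In case (I), all iterates lie in $C$. In case (II), $x_{n+1}\in C_n$ gives $c(x_n)\le G_c\|x_{n+1}-x_n\|$. Convexity, the Cauchy–Schwarz inequality and (9) then give the bound on $c(w_{N-1})$.

Finally, $x_{n+1}-x_n\to0$ by (9). By (13), $Ax_n\to b$ along even $n$, and hence along all $n$. In case (II) we also have $\limsup c(x_n)\le0$. So all weak cluster points lie in $S$. Since (9) holds for every point of $S$, Lemma 4 applies. ∎

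*Remark 1.* In case (I), suppose also that $\|A(x-z)\|\ge\mu\|x-z\|$ on $C$, with $\mu>0$. Restart from $w_n$ as soon as $q(Aw_n)\le q(Ax_0)/2$. Since $R\le q(Ax_0)/(\gamma\mu)$, each halving takes at most $2+2\big(2M\|A\|/(\gamma\mu)\big)^{2/(1+2a)}$ steps. The convergence is then linear, with subquadratic dependence on the condition number.

Next we treat output sets with interior. Here the classical count for subgradient methods is quadratic in $\|A\|R/r$, where $r$ is the radius of a ball inside $Q$.

**Theorem 2.** *Let $Y$ be superreflexive, let (6) hold with $\sigma>0$, and let $Q$ contain the closed ball of radius $r>0$ about $Az$. Suppose that one of the following holds:*

1. *$q$ is Lipschitz and $Q$ is bounded;*
2. *$q$ is strongly convex, and $\|\zeta\|\le G(1+\|y\|)$ for some $G$ and all $y\in Y$, $\zeta\in\partial q(y)$.*

*Then there is $\gamma\in(0,1]$, depending only on $q$, $\sigma$ and the point $Az$, such that Algorithm 1 in case (I) produces an exact solution $w_n\in S$ with*

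$$n<2+2\big(M\|A\|R/r\big)^{2/(1+2a)}.\tag{17}$$

*Proof.* We claim that, for some $\gamma\in(0,1]$,

$$q(y)+\sigma\ge\gamma\|\zeta\|\,\|y-Az\|\qquad(y\notin Q,\ \zeta\in\partial q(y)).\tag{18}$$

Under assumption 1, let $G$ be the Lipschitz constant and $d$ the diameter of $Q$. Choose $t\in(0,1)$ such that $q$ vanishes at $(1-t)Az+ty$. Then $t\|y-Az\|\le d$, and convexity gives $0\le-(1-t)\sigma+tq(y)$. Hence

$$q(y)+\sigma\ge\sigma/t\ge\sigma\|y-Az\|/d,$$

and $\gamma=\min\{1,\sigma/(Gd)\}$ works.

Under assumption 2, the left side of (18) grows at least quadratically, and $\|\zeta\|\,\|y-Az\|$ grows at most quadratically. On bounded subsets of $Y\setminus Q$, the left side is at least $\sigma$ and this product is bounded. The claim follows.

If $Aw_n\notin Q$, then $\zeta_n\ne0$, and (7) and (18) show that $K_n$ is $\gamma$-deep. Let $N\ge2$ be the least power of two with $M\|A\|RN^{-1/2-a}\le r$. Either $Aw_n\in Q$ for some $n\le N-2$, or Lemma 6 gives $Aw_{N-1}\in Q$. All $w_n$ lie in $C$, so (17) follows. ∎

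*Remark 2.* Projections onto $C$ can be avoided in Theorem 2. Suppose that $c$ and $q$ are Lipschitz, $C$ and $Q$ are bounded, and $c(z)\le-\sigma$. Apply the theorem to the operator $x\mapsto(x,Ax)\in H\oplus Y$ and the function $\max\{c(x),q(y)\}$, with $H$ in place of $C$. Each step is then a projection onto $O(\log n)$ half-spaces.

## 4. Necessity of Superreflexivity

Let $H=C=\ell_2$, let $|\cdot|$ be an equivalent norm on $Y$, and let $q(y)=|y-b|$.

**Definition 3.** A *subgradient method with $n$ calls* knows $Y$, $|\cdot|$ and $b$. It chooses points $\xi_0,\dots,\xi_{n-1}\in H$ adaptively and deterministically. For each of them it is told $A\xi_k$, as well as $A^*\zeta$ for every $\zeta\in\partial q(A\xi_k)$. It then outputs $\xi_n$. We put

$$e_n(|\cdot|)=\inf_{\text{methods}}\ \sup\big\{|A\xi_n-b|:\ \|A\|_{H\to(Y,|\cdot|)}\le1,\ b=Az,\ \|z\|\le1\big\}.$$

The definition allows arbitrary step sizes, inertial terms and memory, and it includes Algorithm 1.

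The hard instance has about $\log\log n$ scales. Let $N\ge2$ be a power of two. Put

$$m_0=1,\qquad m_\ell=\min\{2^{2^{\ell-1}},N\}\quad(\ell\ge1),$$

and let $L$ be the least index with $m_L=N$. Then

$$L\le2+\log_2\log_2N,\qquad p_\ell:=m_{\ell+1}/m_\ell\le2m_\ell .\tag{19}$$

For $0\le\ell<L$, *level* $\ell$ has the indices $t=0,\dots,N/m_\ell-1$. We divide them into consecutive *blocks* of $p_\ell$ indices. Level $L-1$ consists of one block.

**Lemma 7.** *If $Y$ is not superreflexive, there are vectors $g_{\ell,t}$ in its unit ball such that every $y=\sum_{\ell,t}\lambda_{\ell,t}g_{\ell,t}$ satisfies:*

1. *$\big\|\sum_\ell\sum_{t\le t_\ell}\lambda_{\ell,t}g_{\ell,t}\big\|\le8\|y\|$ for every choice of one index $t_\ell$ in each level;*
2. *$\big|\sum_{t\in I}\lambda_{\ell,t}\big|\le8\|y\|$ for every interval $I$ inside a block of level $\ell$;*
3. *$\big\|\sum_t\lambda_{\ell,t}g_{\ell,t}\big\|\le p_\ell^{1/2}\big(\sum_t\lambda_{\ell,t}^2\big)^{1/2}$ for every $\ell$.*

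*Proof.* By finite representability, it suffices to find such vectors in the space $F$ of Lemma 2, with 4 in place of 8.

*Step 1: the vectors.* Let $U$ be the space of finitely supported sequences with the norm

$$\|\phi\|_U=\|(\phi(1),-\phi(1),\phi(2),-\phi(2),\dots)\|_F .$$

Take $\phi_1,\dots,\phi_\Gamma\in U$ from Lemma 3, with $\Gamma$ to be chosen later. They are all supported in some set $\{1,\dots,\Omega\}$.

Consider an array $\psi=(\psi_{\ell,i})$ of elements of $\mathbb R^\Omega$, where $0\le\ell<L$ and $1\le i\le p_\ell$. Let $\Phi\psi\in F$ be the concatenation, in lexicographic order of $(\ell,\omega)$, of the strings

$$\big(\psi_{\ell,1}(\omega),\dots,\psi_{\ell,p_\ell}(\omega),\ -\psi_{\ell,p_\ell}(\omega),\dots,-\psi_{\ell,1}(\omega)\big).$$

The map $\Phi$ is linear, and Lemma 2 gives three facts.

- **(a)** If only one entry $\psi_{\ell,i}$ is nonzero, then $\|\Phi\psi\|_F=\|\psi_{\ell,i}\|_U$.
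- **(b)** For any numbers $0\le i_\ell\le p_\ell$, replacing $\psi_{\ell,i}$ by zero for all $\ell$ and all $i>i_\ell$ does not increase $\|\Phi\psi\|_F$. Indeed, the entries removed from each string are consecutive and sum to zero.
- **(c)** $\|\sum_{i\le j}\psi_{\ell,i}\|_U\le\|\Phi\psi\|_F$ for all $\ell$ and $j$. To see this, remove all other entries by (b), and then sum each half of each string.

Write $\Phi_{\ell,i}\phi$ for the image of the array whose only nonzero entry is $\psi_{\ell,i}=\phi$. Assign distinct labels $s(B)\in\{1,\dots,\Gamma\}$ to the blocks $B$ of all levels. If $t$ is the $i$th index of the block $B$ of level $\ell$, put

$$g_{\ell,t}=\Phi_{\ell,i}\phi_{s(B)},\qquad\lambda_{B,i}=\lambda_{\ell,t}.$$

Then $\|g_{\ell,t}\|_F\le1$. Moreover $y=\Phi\psi$ with $\psi_{\ell,i}=\sum_B\lambda_{B,i}\phi_{s(B)}$, the sum being over the blocks of level $\ell$.

By (a), the left side of assertion 3 is at most $\sum_i(\sum_B\lambda_{B,i}^2)^{1/2}$. Assertion 3 follows from the Cauchy–Schwarz inequality.

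By (c) and the lower estimate in Lemma 3, $|\sum_{i\le j}\lambda_{B,i}|\le2\|y\|_F$. This proves assertion 2 with constant 4. In particular, the vectors are linearly independent and $|\lambda_{\ell,t}|\le4\|y\|_F$.

*Step 2: the labels.* For a set $\mathcal S$ of blocks, let $P_{\mathcal S}$ be the coordinate projection onto the span $G_{\mathcal S}$ of the vectors belonging to these blocks. We show that the labels can be chosen so that

$$\|P_{\mathcal S}y\|_F\le2\|y\|_F\quad\text{for all }\mathcal S\text{ and }y.\tag{20}$$

Let $d$ be the total number of vectors $g_{\ell,t}$, and put $\eta=1/(12d)$. Choose $s$ uniformly at random among the injective labelings.

For each nonempty $\mathcal S$, take a $\frac13$-net of the unit sphere of $G_{\mathcal S}$ with at most $7^d$ points, and a norming functional in $F^*$ for each point. This gives a set $\mathcal N_{\mathcal S}$ of unit functionals with

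$$\max_{\zeta\in\mathcal N_{\mathcal S}}\langle\zeta,g\rangle\ge\tfrac23\|g\|_F\qquad(g\in G_{\mathcal S}).$$

We choose $\mathcal N_{\mathcal S}$ as a function of the labels of the blocks in $\mathcal S$ only.

For any unit functional $\zeta$, fact (a) and the upper estimate in Lemma 3 give

$$\sum_{s=1}^\Gamma\langle\zeta,\Phi_{\ell,i}\phi_s\rangle^2\le1 .$$

Condition on the labels in $\mathcal S$, and let $g_{\ell,t}$ belong to a block outside $\mathcal S$. Its label is uniformly distributed over at least $\Gamma-d$ values. So, for each $\zeta\in\mathcal N_{\mathcal S}$, the probability that $|\langle\zeta,g_{\ell,t}\rangle|>\eta$ is at most $\eta^{-2}/(\Gamma-d)$.

There are at most $2^d7^dd$ such events, and this number does not depend on $\Gamma$. For large $\Gamma$, some labeling therefore avoids all of them. For that labeling and a suitable $\zeta\in\mathcal N_{\mathcal S}$,

$$\tfrac23\|P_{\mathcal S}y\|_F\le\langle\zeta,y\rangle-\langle\zeta,y-P_{\mathcal S}y\rangle\le(1+4d\eta)\|y\|_F=\tfrac43\|y\|_F .$$

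This is (20).

*Step 3: truncation.* Given the indices $t_\ell$, let $\mathcal S_2$ consist of the blocks containing them, one in each level. Let $\mathcal S_1$ consist of the blocks that precede these within their levels. The vector in assertion 1 is $P_{\mathcal S_1}y$ plus a vector obtained from $P_{\mathcal S_2}y$ by the operation in (b). By (20), its norm is at most $4\|y\|_F$. ∎

For $u=(u_0,\dots,u_{N-1})\in\mathbb R^N$, define the stopped sequence

$$T_ku=(u_0,\dots,u_{k-1},u_k,u_k,\dots,u_k).$$

**Lemma 8.** *If $Y$ is not superreflexive, there is a linear map $W:\mathbb R^N\to Y$ such that, for all $u$ and $k$,*

$$\|Wu\|\le4\|u\|_2,\qquad\|u\|_\infty\le(48L)^L\|Wu\|,\qquad\|WT_ku\|\le9\|Wu\| .\tag{21}$$

*Proof.* Let $u^\ell_t$ be the mean of $u$ over the cell $\{tm_\ell,\dots,(t+1)m_\ell-1\}$, and put $u^\ell_{-1}=0$. With $\theta=1/(48L)$, define

$$Wu=\sum_{\ell=0}^{L-1}\theta^\ell\sum_t\big(u^\ell_t-u^\ell_{t-1}\big)g_{\ell,t}.$$

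We have $\|u^\ell\|_2\le m_\ell^{-1/2}\|u\|_2$. Lemma 7(3) and (19) therefore give

$$\|Wu\|\le2\sqrt2\,\|u\|_2\sum_\ell\theta^\ell\le4\|u\|_2 .$$

Put $y=Wu$. By Lemma 7(2), two entries of $u^\ell$ in the same block differ by at most $8\theta^{-\ell}\|y\|$. Each entry of $u^{\ell+1}$ is the mean of one block of $u^\ell$. Hence, for every $j$ in the cell $t$ of level $\ell$,

$$|u_j-u^\ell_t|\le\varepsilon_\ell:=8\|y\|\sum_{i<\ell}\theta^{-i}\le16\,\theta^{1-\ell}\|y\| .\tag{22}$$

Level $L-1$ is a single block, so Lemma 7(2) also gives $|u^{L-1}_t|\le8\theta^{1-L}\|y\|$. Thus

$$\|u\|_\infty\le\varepsilon_L\le\theta^{-L}\|y\| .$$

Now let $\tilde u=T_ku$, and let $t_\ell$ be the cell of level $\ell$ that contains $k$. Then $\tilde u^\ell_t=u^\ell_t$ for $t<t_\ell$, and $\tilde u^\ell_t=u_k$ for $t>t_\ell$. By (22), both $u_k$ and $\tilde u^\ell_{t_\ell}$ lie within $\varepsilon_\ell$ of $u^\ell_{t_\ell}$.

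Consequently, the increments of $\tilde u^\ell$ are those of $u^\ell$ truncated after $t_\ell$, apart from two corrections of total size at most $3\varepsilon_\ell$. Lemma 7(1) gives

$$\|W\tilde u\|\le8\|y\|+3\sum_\ell\theta^\ell\varepsilon_\ell\le(8+48L\theta)\|y\|=9\|y\| .\qquad\blacksquare$$

**Theorem 3.** *If $Y$ is not superreflexive, it has a norm $|\cdot|$ with $\|y\|\le|y|\le72\|y\|$ such that*

$$e_n(|\cdot|)\ge n^{-1/2}\exp\big(-c_0(\log\log n)^2\big)\qquad(n\ge16),\tag{23}$$

*where $c_0$ is an absolute constant.*

*Proof.* *Step 1: the norm.* For $N=2,4,8,\dots$, take $W_N$ from Lemma 8, and let $Y_N$ be its range. The map $W_N$ is injective by (21).

Closed finite-codimensional subspaces of $Y$ are not superreflexive. By Lemma 3(2), we can therefore choose the spaces $Y_N$ successively so that their algebraic sum $Z$ is direct, with partial-sum projections of norm at most 2. The coordinate projections $\Pi_N:Z\to Y_N$ then have norm at most 4.

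Define a norm on $Y_N$ by

$$\nu_N(W_Nu)=\max_{0\le k<N}\Big(2-\frac kN\Big)\|W_NT_ku\| .\tag{24}$$

Since $T_{N-1}$ is the identity, (21) gives $\|y\|\le\nu_N(y)\le18\|y\|$. Put

$$\nu(y)=\max\Big\{\|y\|,\ \sup_N\nu_N(\Pi_Ny)\Big\}\quad(y\in Z),$$

$$|y|=\inf_{y'\in Z}\big(\nu(y')+72\|y-y'\|\big)\quad(y\in Y).$$

Then $\|y\|\le\nu(y)\le72\|y\|$ on $Z$. It follows that $|\cdot|$ is a norm on $Y$ with the stated bounds. It agrees with $\nu$ on $Z$, and hence with $\nu_N$ on $Y_N$.

*Step 2: one call reveals one coordinate.* Fix $n$, and take $N$ with $n<N\le2n$. Write $W=W_N$ and $\varphi(u)=|Wu|$.

Suppose that $u=T_ku\ne0$. The terms of (24) with index greater than $k$ are strictly smaller than the term with index $k$. So, near $u$, the function $\varphi$ depends only on the coordinates $0,\dots,k$. For every subgradient $\zeta$ of $|\cdot|$ at $Wu$, we have $W^*\zeta\in\partial\varphi(u)$. Therefore

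$$W^*\zeta\ \text{ is supported in }\{0,\dots,k\}.\tag{25}$$

*Step 3: the resisting oracle.* For orthonormal vectors $h_0,\dots,h_{N-1}\in H$, let $Vx=(\langle x,h_j\rangle)_j$. With $\mathbf 1=(1,\dots,1)$, put

$$A=\tfrac1{72}WV,\qquad z=N^{-1/2}V^*\mathbf 1,\qquad b=Az=\tfrac1{72}N^{-1/2}W\mathbf 1 .$$

Then $\|z\|=1$ and $|Ax|\le\|x\|$. The vector $b$ does not depend on the $h_j$.

When the method chooses $\xi_k$, with $k\le n$, we select $h_k$ orthogonal to $\xi_0,\dots,\xi_k$ and to the earlier $h_j$. At the end, we select the remaining $h_j$ orthogonal to all the points $\xi_k$.

The coordinates of $V\xi_k$ with index at least $k$ then vanish. So $u=V\xi_k-N^{-1/2}\mathbf 1$ satisfies $u=T_ku\ne0$, and $A\xi_k-b=Wu/72$. By (25), the answer to the call at $\xi_k$ depends only on $h_0,\dots,h_k$. The construction is therefore consistent with the final operator $A$.

For the output $\xi_n$, the last coordinate of $u$ is $-N^{-1/2}$, because $N-1\ge n$. By (21),

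$$|A\xi_n-b|\ge\frac{(48L)^{-L}}{72\sqrt{2n}} .$$

Together with (19), this gives (23). ∎

The same argument applies to $q(y)=|y-b|-r$, which has the same subgradients. Thus, for this norm, finding an exact solution of a strictly feasible problem with $\|A\|,R\le1$ takes $r^{-2+o(1)}$ calls in the worst case as $r\to0$. Superreflexivity therefore cannot be dropped from Theorem 2 either.

**Theorem 4.** *For a real Banach space $Y$, the following are equivalent.*

1. *$Y$ is superreflexive.*
2. *For every equivalent norm $|\cdot|$ there are $a,M>0$ such that Algorithm 1, with $C=H$, $\sigma=0$ and $q=|\cdot-b|$, satisfies*
$$|Aw_{N-1}-b|\le M\|A\|\,\|x_0-z\|\,N^{-1/2-a}\qquad(N=2,4,8,\dots)$$
*for all $A$, $x_0$ and $z$ with $Az=b$.*
3. *For every equivalent norm $|\cdot|$ there is $a>0$ with $e_n(|\cdot|)=O(n^{-1/2-a})$.*

*Proof.* Theorem 1, applied to $(Y,|\cdot|)$ with $\gamma=1$, shows that 1 implies 2. To pass from 2 to 3, start at $x_0=0$ and output $w_{N-1}$, where $N$ is the largest power of two not exceeding $n+1$. This uses $N-1\le n$ calls. Theorem 3 shows that 3 implies 1. ∎

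## 5. Examples

The algorithm is the same in all the examples. In the first two we prove (14) directly, with $|\cdot|=\|\cdot\|$ and $\Delta=1$, and the rest of the proof of Lemma 6 is unchanged.

*Example 1 (Euclidean residual).* Let $Y$ be a Hilbert space and $q(y)=\|y-b\|$. The inclusion $\bar x_{I'}\in K_n$ gives $\langle v_I,v_{I'}\rangle\le0$. So (14) holds with $a=1/2$, and

$$\|Aw_{N-1}-b\|\le3\|A\|R/N .$$

This order is optimal for linear equations [27].

*Example 2 (Lebesgue and Schatten norms).* Let $Y$ be $L_p$ or the Schatten class $S_p$, with $1<p\le2$, and let $q$ satisfy (15). By [28],

$$\|u+v\|^2+(p-1)\|u-v\|^2\le2\big(\|u\|^2+\|v\|^2\big).$$

If $\|u-v\|\ge\gamma\|u\|$, then $\|u\|^2+\|v\|^2\le5\gamma^{-2}\|u-v\|^2$. Hence (14) holds with $2^{-2a}=1-(p-1)\gamma^2/10$, and

$$q(Aw_{N-1})\le\frac3\gamma\|A\|R\,N^{-1/2-(p-1)\gamma^2/14}.$$

For instance, the nonsmooth function $q(y)=\max\{\frac12\|y-b\|_p,\|y-b\|_\infty\}$ on $\mathbb R^m$ has $\gamma=1/2$. The bound does not depend on $m$, although for $p<2$ the distance of this norm from Euclidean norms grows like $m^{1/p-1/2}$.

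*Example 3 (strongly convex level functions).* Let $Y$ be a Hilbert space and $q$ strongly convex, as in [7]. Suppose that the subgradients of $q$ grow at most linearly and that a slack $\sigma>0$ is known. With exact projections in (8), Theorem 2 gives finite termination with an exponent below 2. No differentiability of $q$ is needed.

*Example 4 (nonreflexive norms).* Theorem 3 applies to $\ell_1$, to $c_0$ and to the trace class. Each has a norm, within a factor 72 of the usual one, that admits no polynomial acceleration by deterministic subgradient methods. The theorem makes no claim about the usual norms themselves.

## 6. Conclusions

In a superreflexive output space, cuts at dyadic averages improve the exponent of the relaxed CQ method for every equivalent norm, with no smoothness and no knowledge of the operator. In every other Banach space, some equivalent norm rules out such an improvement for all deterministic subgradient methods, whatever inertial terms they use. We have not determined the best exponent for a given superreflexive norm, the exact size of the subpolynomial factor in (23), or the corresponding lower bound for randomized methods.
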